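\documentclass[reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[bookmarks=true]{hyperref}
\allowdisplaybreaks[1]

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\I}{\mathcal{I}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\supp}{\operatorname{supp}}

\begin{document}

\title[Critical terminal time for the inverse potential problem]
{The critical terminal time in the one-dimensional inverse potential problem for subdiffusion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Zu, Jia and Wang proved that variational posteriors with Besov priors recover the potential of a one-dimensional subdiffusion equation of order $\beta$ from its terminal state, provided that the terminal time is large enough. Their parameter space of integer regularity $\alpha$ prescribes the potential and its first $\alpha-1$ derivatives on the boundary. We study the least time beyond which the potential is identifiable in this space, for all positive data and all upper bounds on the potential. For each fixed $\alpha$, as $\beta\to1$, this time lies between two absolute multiples of $\alpha^{-2}\log\frac1{1-\beta}$. The lower bound comes from pairs of smooth potentials that agree to a prescribed finite order on the boundary and have the same terminal state for suitable smooth positive data. In contrast, we prove Lipschitz stability at every terminal time and every order $\beta\in(0,1]$ for uniformly bounded nonnegative potentials that are known on a subinterval, again with positive data. Consequently the contraction theorem of Zu, Jia and Wang, whose prior and truth vanish near the boundary, holds without its large-time assumption.
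\end{abstract}

\maketitle

\section{Introduction}

Frequentist guarantees for Bayesian methods in non-linear inverse problems usually have two parts. A statistical argument controls the prediction error, and a stability estimate transfers this control to the unknown coefficient \cite{Nickl,NGW}. Using the theory of Zhang and Gao \cite{ZG}, this programme has been carried out for variational posteriors with Gaussian priors \cite{ZJM} and with Besov priors \cite{ZJW}.

One of the two applications given by Zu, Jia and Wang \cite{ZJW} is the recovery of the potential $q$ in
\[
\partial_t^\beta u-\partial_{xx}u+qu=f\qquad\text{in }(0,1)\times(0,T]
\]
from noisy values of $u(T)$. The source, the initial value and the boundary values are known and positive. The potential lies in a Besov class $\mathcal F^\alpha_{p,M_0}$, whose elements agree with the constant $1$ on the boundary up to derivatives of order $\alpha-1$. Theorem 4.3 of \cite{ZJW} assumes that $T\ge T_0$ for an unspecified large $T_0$. It leaves open how large $T_0$ has to be, and whether it is needed at all.

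In this paper we address both questions. Let $T_\alpha(\beta)$ be the least time beyond which $q\mapsto u(T)$ is injective on $\mathcal F^\alpha_{p,M_0}$, for all positive data and all upper bounds $M_0$ on the potential. Our main result states that, for every integer $\alpha\ge1$,
\begin{equation}\label{eq:main}
\frac1{\pi^2(2\alpha+9)^2}
\le\liminf_{\beta\uparrow1}\frac{T_\alpha(\beta)}{\log\frac1{1-\beta}}
\le\limsup_{\beta\uparrow1}\frac{T_\alpha(\beta)}{\log\frac1{1-\beta}}
\le\frac{16}{\pi^2(\alpha+1)^2}.
\end{equation}
Thus boundary information can be traded for observation time at a quadratic rate, but no fixed number of boundary derivatives makes waiting unnecessary for all $\beta$. Infinitely many derivatives do: for positive data, two distinct potentials with the same terminal state meet at finitely many points only, each time with finite order of contact. The prior of \cite{ZJW} is cut off near the boundary, and we deduce that \cite[Theorem 4.3]{ZJW} holds for every $T>0$.

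The scale in \eqref{eq:main} has a simple explanation. For $\beta$ close to $1$, a mode with eigenvalue $\lambda$ is damped roughly by the factor $e^{-\lambda T}+(1-\beta)/(\lambda T)$. It behaves as in the heat equation while $\lambda T<\log\frac1{1-\beta}$. Whatever the nonnegative potential, the number of such modes is at most $\pi^{-1}(T^{-1}\log\frac1{1-\beta})^{1/2}$. The proofs show that a number of these modes proportional to $\alpha$ is necessary and sufficient for non-uniqueness with contact of order $\alpha$.

\subsection*{Related work}
For parabolic equations, uniqueness from final data under sign and monotonicity conditions is due to Isakov \cite{Isakov} and to Prilepko and Kostin \cite{PK}. Choulli and Yamamoto \cite{CY} proved generic well-posedness. Counterexamples for source problems appear in \cite{Isakov,Kostin}, and Cristofol and Kawano \cite{CK} recently gave a parabolic example in which one final state does not determine the potential. Imanuvilov and Yamamoto \cite{IY} obtained Lipschitz stability from final data together with lateral Cauchy data. By analyticity in time, the case $\beta=1$ of our stability theorem is close to their result, and we use a compactness--uniqueness argument as they do.

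For subdiffusion, Jin and Zhou \cite{JZ} proved local stability for small times and special initial values. Zhang, Zhang and Zhou \cite{ZZZ} proved uniqueness and conditional stability under conditions on the data. The large-time estimate used in \cite{ZJW} is taken from \cite{ZJM}. For the related problem of recovering a diffusion coefficient, Huo, Jin and Zhou \cite{HJZ} point out that the large-time asymptotics are not uniform as $\beta\to1$. We have not found matching upper and lower bounds for the required time in this literature, nor a result relating this time to the order of contact on the boundary.

Several of our tools are classical. The factorisation of the Green function in Lemma \ref{lem:green} is the mechanism behind Kent's decomposition of diffusion hitting times \cite{Kent}. Lemma \ref{lem:zeros} uses an iteration of Holmgren type. The reduction of a multiple-well operator to a finite chain is familiar from semiclassical analysis \cite{HS} and from the theory of strings \cite{KK}. We prove the versions that we need.

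\subsection*{Organization}
Section \ref{sec:setting} describes the model, the critical time and the variational posterior. Section \ref{sec:main} states the identifiability theorems, and Section \ref{sec:stat} gives their statistical consequences. Section \ref{sec:conclusion} discusses what remains open. Uniqueness, stability and contraction are proved in Section \ref{sec:proofs}. The example is constructed in Section \ref{sec:example}.

\subsection*{Basic notations}
We write $\Omega=(0,1)$, and $H^s$ and $B^s_{pp}$ for the Sobolev and Besov spaces on $\Omega$. The space $\mathcal D=H^2\cap H^1_0$ carries the $H^2$ norm, and $\mathcal D^*$ is its dual with respect to the $L^2$ pairing. The relation $a\lesssim b$ means $a\le Cb$, where the constant $C$ may change from line to line. The Mittag-Leffler function is $E_\beta(z)=\sum_{j\ge0}z^j/\Gamma(1+\beta j)$. We read $\log\frac1{1-\beta}$ as $+\infty$ when $\beta=1$.

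\section{Statistical setting for the inverse potential problem}\label{sec:setting}

\subsection{Forward map and critical time}
For $\beta\in(0,1]$, consider
\begin{equation}\label{eq:pde}
\left\{\begin{aligned}
&\partial_t^\beta u-\partial_{xx}u+qu=f&&\text{in }\Omega\times(0,T],\\
&u(0,t)=a_0,\quad u(1,t)=a_1&&\text{on }(0,T],\\
&u(\cdot,0)=u_0&&\text{in }\Omega.
\end{aligned}\right.
\end{equation}
Here $\partial_t^\beta$ is the Djrbashian--Caputo derivative, or the usual derivative if $\beta=1$. A \emph{potential} is a nonnegative function $q\in L^\infty(\Omega)$. We speak of \emph{positive data} if $u_0,f\in C[0,1]$ are strictly positive and $a_0,a_1>0$.

Let $A_q=-\partial_{xx}+q$ with domain $\mathcal D$, and let $\bar u_q$ solve $-\bar u_q''+q\bar u_q=f$ with boundary values $a_0,a_1$. The solution of \eqref{eq:pde} is \cite{Jin}
\[
u_q(t)=\bar u_q+E_\beta(-t^\beta A_q)(u_0-\bar u_q).
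\]
The function $x\mapsto E_\beta(-x)$ is the Laplace transform of a probability measure on $[0,\infty)$ \cite{Pollard}. Hence $u_q(T)$ is a time average of the solution for $\beta=1$. If $q\le M_0$ with $M_0\ge1$, and all the data are at least $L_0>0$, the parabolic maximum principle therefore gives
\begin{equation}\label{eq:positive}
u_q(T)\ge L_0/M_0\qquad\text{on }[0,1].
\end{equation}

Fix $p\in[1,2]$. For an integer $\alpha\ge1$ we have $B^\alpha_{pp}\subset C^{\alpha-1}[0,1]$. For $M_0>1$, the parameter space of \cite[Section 4.2]{ZJW} is
\[
\mathcal F^\alpha_{p,M_0}=\big\{q\in B^\alpha_{pp}:\ 0<q<M_0,\ \ (q-1)^{(j)}=0\text{ on }\partial\Omega\text{ for }0\le j\le\alpha-1\big\}.
\]

\begin{definition}[Critical time]
The critical time $T_\alpha(\beta)\in[0,\infty]$ is the infimum of all $T_0>0$ such that $q\mapsto u_q(T)$ is injective on $\mathcal F^\alpha_{p,M_0}$ for every $T\ge T_0$, every $M_0>1$ and all positive data.
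\end{definition}

\subsection{Besov priors and the variational posterior}\label{sec:prior}
We recall the procedure of \cite{ZJW}. The observations are
\begin{equation}\label{eq:model}
Y_i=u_q(T)(X_i)+\varepsilon_i,\qquad i=1,\dots,N,
\end{equation}
where the $X_i$ are uniform on $\Omega$, the $\varepsilon_i$ are standard normal, and all these variables are independent. Let $\Phi:\R\to(0,M_0)$ be a smooth bijection with $\Phi(0)=1$, $\Phi'>0$ and bounded derivatives of all orders. Put $q_\theta=\Phi\circ\theta$ and $\mathcal G(\theta)=u_{q_\theta}(T)$, and let $P^{(N)}_\theta$ be the law of the observations when $q=q_\theta$. A measure written before a function denotes integration.

Fix a compact set $K\subset\Omega$ and $\chi\in C_c^\infty(\Omega)$ with $\chi=1$ on $K$. Let $\psi_{lr}$ be the Daubechies wavelets, of regularity larger than $\alpha$, whose supports meet $K$. The prior is the law of
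\[
(N\varepsilon_N^2)^{-1/p}\,\chi\sum_{l,r}2^{l(\frac1p-\frac12-\alpha)}\xi_{lr}\psi_{lr},
\qquad\varepsilon_N=N^{-\frac{\alpha+2}{2\alpha+5}},
\]
where the $\xi_{lr}$ are independent with density proportional to $e^{-|x|^p/p}$. The family $\mathcal Q_E$ consists of the laws of $\chi\sum_{l,r}(a_{lr}+b_{lr}\xi_{lr})\psi_{lr}$ with $a_{lr}\in\R$ and $b_{lr}\ge0$. The variational posterior $\hat Q$ minimises the Kullback--Leibler divergence $D(Q\Vert\text{posterior})$ over $Q\in\mathcal Q_E$.

For $1/p<b<\alpha-1/p$, let $\Theta$ be the space of all $\theta\in B^b_{pp}$ supported in $\supp\chi$. It carries the prior and $\hat Q$. The following statement is \cite[Theorem 3.5]{ZJW} for this parameter space, with $d=1$, $\kappa=l=2$ and $\mu=0$ in the notation used there.

\begin{proposition}[Zu, Jia and Wang]\label{prop:ZJW}
Let $\theta_0\in B^\alpha_{pp}$ be supported in $K$. Suppose that $\sup_{\theta\in\Theta}\norm{\mathcal G(\theta)}_\infty<\infty$, and that for some $F:\R^+\to\R^+$ and $\nu\ge0$,
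\begin{align}
\norm{\mathcal G(\theta_1)-\mathcal G(\theta_2)}_{L^2}
&\lesssim\big(1+\max_i\norm{\theta_i}_{B^b_{pp}}^2\big)\norm{\theta_1-\theta_2}_{(H^2)^*},\label{eq:lip}\\
F(\norm{q_\theta-q_{\theta_0}}_{L^2})
&\lesssim\big(1+\norm{\theta}_{B^b_{pp}}\big)^\nu\norm{\mathcal G(\theta)-\mathcal G(\theta_0)}_{L^2}\label{eq:stab}
\end{align}
for all $\theta,\theta_1,\theta_2\in\Theta$. Then
\begin{gather*}
P^{(N)}_{\theta_0}\hat Q\norm{\mathcal G(\theta)-\mathcal G(\theta_0)}_{L^2}^2\lesssim\varepsilon_N^2\log N,\\
P^{(N)}_{\theta_0}\hat Q\big[F(\norm{q_\theta-q_{\theta_0}}_{L^2})\big]^{\frac2{\nu+1}}\lesssim\varepsilon_N^{\frac2{\nu+1}}\log N.
\end{gather*}
\end{proposition}

This proposition is used only in the proof of Theorem \ref{thm:contraction}.

\section{Identifiability theorems}\label{sec:main}

\subsection{Results for finite contact on the boundary}
The first theorem shows that contact at one endpoint shortens the time needed for uniqueness. The threshold depends neither on the data nor on the size of the potentials.

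\begin{theorem}\label{thm:upper}
Let $m\ge0$ be an integer and let $0<\Lambda<\pi^2(m+1)^2$. There is $\tau_0=\tau_0(m,\Lambda)$ with the following property. Suppose that $\beta\in[3/4,1)$ and
\[
T^\beta\ge\max\Big\{\tau_0,\ \frac1\Lambda\log\frac1{1-\beta}\Big\}.
\]
Let the data be positive, and let $q_1,q_2$ be potentials with $u_{q_1}(T)=u_{q_2}(T)$. If $m\ge1$, assume also that $(q_1-q_2)(x)=o(x^{4m-1})$ as $x\to0$. Then $q_1=q_2$.
\end{theorem}

The second theorem shows that both the logarithm and the quadratic dependence on the order of contact are necessary.

\begin{theorem}\label{thm:example}
Let $k\ge0$ be an integer and let $\Lambda>\pi^2(4k+9)^2$. There is $\tau_1=\tau_1(k,\Lambda)$ such that, whenever $\beta\in(0,1]$ and
\[
\tau_1\le T^\beta\le\frac1\Lambda\log\frac1{1-\beta},
\]
there exist positive data and two distinct, strictly positive potentials $q_1,q_2$ with the following properties.
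\begin{itemize}
\item[(i)] $u_0,f,q_1,q_2\in C^\infty[0,1]$, $u_0(0)=a_0$ and $u_0(1)=a_1$.
\item[(ii)] $q_2=1$ near $\partial\Omega$, and $(q_1-q_2)^{(j)}=0$ on $\partial\Omega$ for $0\le j\le2k$.
\item[(iii)] $u_{q_1}(T)=u_{q_2}(T)$ on $[0,1]$.
\end{itemize}
\end{theorem}

Together they give the order of the critical time.

\begin{theorem}\label{thm:critical}
For every integer $\alpha\ge1$ and every $p\in[1,2]$, the inequalities \eqref{eq:main} hold. Moreover, $T_\alpha(1)=\infty$.
\end{theorem}

\begin{remark}
The data and the potentials in Theorem \ref{thm:example} depend on $k$, $\Lambda$, $\beta$ and $T$, and we do not bound them uniformly. The theorem therefore restricts thresholds that are valid for all positive data and all $M_0$. Since the data are smooth, \eqref{eq:main} remains true if one admits only data in $B^\alpha_{pp}$, as in \cite{ZJW}.
\end{remark}

\subsection{Results for potentials known on a subinterval}
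In Theorem \ref{thm:example} the order of contact is arbitrary but finite. The next result shows that it cannot be infinite.

\begin{theorem}\label{thm:stability}
Let $\beta\in(0,1]$ and $T>0$, and let the data be positive.
\begin{itemize}
\item[(i)] If $q_1\ne q_2$ are potentials with $u_{q_1}(T)=u_{q_2}(T)$, then $q_1-q_2$ has a representative in $C^1[0,1]$ with finitely many zeros in $[0,1]$, each of finite order.
\item[(ii)] Let $\omega\subset\Omega$ be a nonempty open set and let $M_0>1$. There is $C$, depending on $\beta,T,\omega,M_0$ and the data, such that
\[
C^{-1}\norm{q_1-q_2}_{\mathcal D^*}\le\norm{u_{q_1}(T)-u_{q_2}(T)}_{L^2}\le C\norm{q_1-q_2}_{\mathcal D^*}
\]
for all potentials $q_1,q_2\le M_0$ that agree on $\omega$.
\end{itemize}
\end{theorem}

\section{Contraction rates and a statistical lower bound}\label{sec:stat}

Theorem \ref{thm:stability} removes the assumption $T\ge T_0$ from \cite[Theorem 4.3]{ZJW}. The prior, the variational family and the rates are unchanged.

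\begin{theorem}\label{thm:contraction}
Let $\beta\in(0,1]$, $p\in[1,2]$ and $\alpha>2+2/p$, and let the data be positive. Suppose that $\theta_0\in B^\alpha_{pp}$ is supported in $K$, and let $\hat Q$ be as in Section \ref{sec:prior}. Then, for every $T>0$ and every integer $s$ with $1\le s<\alpha+1/2-2/p$,
\begin{gather*}
P^{(N)}_{\theta_0}\hat Q\norm{u_{q_\theta}(T)-u_{q_{\theta_0}}(T)}_{L^2}^2\lesssim\varepsilon_N^2\log N,\\
P^{(N)}_{\theta_0}\hat Q\norm{q_\theta-q_{\theta_0}}_{L^2}^{\frac{s+2}s\cdot\frac2{\nu+1}}\lesssim\varepsilon_N^{\frac2{\nu+1}}\log N,\qquad\nu=2+4s.
\end{gather*}
The constants may depend on $T$ and $\beta$.
\end{theorem}

One cannot drop the support assumption as well and allow every truth in $\mathcal F^\alpha_{p,M_0}$. This is so for any prior and any variational family.

\begin{theorem}\label{thm:lower}
Let $\alpha\ge1$ be an integer and let $\Lambda>\pi^2(2\alpha+9)^2$. There is $\tau_1=\tau_1(\alpha,\Lambda)$ such that, whenever $\tau_1\le T^\beta\le\Lambda^{-1}\log\frac1{1-\beta}$, there exist smooth positive data, $M_0>1$, $c>0$ and smooth $q_1,q_2\in\mathcal F^\alpha_{p,M_0}$ for which
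\[
\inf_{\tilde q_N}\max_{i=1,2}\mathbb E_{q_i}\norm{\tilde q_N-q_i}_{L^2}\ge c\qquad\text{for all }N.
\]
The infimum is over all, possibly randomised, estimators in the model \eqref{eq:model}.
\end{theorem}

\begin{remark}
The function $\Phi^{-1}\circ q_2$ in this example is smooth and compactly supported, so Theorem \ref{thm:contraction} applies to it for a suitable $K$. The observations cannot distinguish $q_2$ from $q_1$. It is the cut-off $\chi$ in the prior that excludes $q_1$.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

\subsection{Summary of findings}
For positive data, the large-time assumption of \cite{ZJW} is unnecessary when the prior and the truth vanish near the boundary. On the full space $\mathcal F^\alpha_{p,M_0}$ such an assumption is necessary for $\beta$ close to $1$. For fixed $\alpha$ and $\beta\to1$, the least threshold that gives identifiability for all positive data and all $M_0$ has order $\alpha^{-2}\log\frac1{1-\beta}$.

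\subsection{Limitations and future directions}
\mbox{}

1. Constants. The ratio of the two constants in \eqref{eq:main} tends to $64$ as $\alpha\to\infty$. We do not know whether the lower and upper limits coincide. The thresholds $\tau_0$ and $\tau_1$ are not explicit, and we do not claim that \eqref{eq:main} is uniform in $\alpha$.

2. Stability. The constant in Theorem \ref{thm:stability}(ii) comes from compactness. Its growth as $\omega$ shrinks would show how far from the boundary the prior should be cut off.

3. Higher dimensions. The proofs use Sturm--Liouville theory and the Cauchy problem for ordinary differential equations. We make no claim about the critical time in dimension $d\ge2$.

\section{Proofs of the uniqueness and contraction results}\label{sec:proofs}

\subsection{A hierarchy of equations at the terminal time}
Write $\tau=T^\beta$ and $\Sigma=\{\zeta\ne0:|\arg\zeta|\le2\pi/3\}$. Let $\mathcal C$ be the boundary of $\Sigma\cap\{|z|\ge1\}$, oriented upwards. For a function $\Psi=\Psi(\zeta)$ on $\Sigma$ with values in a Banach space, set
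\[
\I_{\beta,\tau}[\Psi]=\frac1{2\pi i\tau}\int_{\mathcal C}e^zz^{\beta-1}\Psi(z^\beta/\tau)\,dz.
\]
In this section we abbreviate $\I=\I_{\beta,\tau}$. Hankel's formula gives
\begin{equation}\label{eq:hankel}
\I[(\zeta+\lambda)^{-1}]=E_\beta(-\lambda\tau)\quad(\lambda\ge0),\qquad
\I[1]=\frac1{\tau\Gamma(1-\beta)}\ge\frac{1-\beta}\tau.
\end{equation}
The functional $\I_{1,t}$ is the inverse Laplace transform at time $t$.

Put $R_q(\zeta)=(\zeta+A_q)^{-1}$ and $U_q(\zeta)=\bar u_q/\zeta+R_q(\zeta)(u_0-\bar u_q)$. Then $u_q(T)=\I[U_q]$, and
\begin{equation}\label{eq:U}
-U_q''+(q+\zeta)U_q=u_0+f/\zeta,\qquad U_q|_{x=0}=a_0/\zeta,\quad U_q|_{x=1}=a_1/\zeta.
\end{equation}
Given potentials $q_1,q_2\le M_0$ and any $h\in L^2$, define
\[
g_j=\I[\zeta^jU_{q_2}],\qquad v_j=v_j[h]=\I[\zeta^jR_{q_1}(\zeta)(hU_{q_2})]\in\mathcal D,\qquad j\ge0.
\]
From \eqref{eq:U} and the definition of the resolvent we obtain
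\begin{equation}\label{eq:hier}
g_0=u_{q_2}(T),\qquad u_{q_1}(T)-u_{q_2}(T)=v_0[q_2-q_1],\qquad v_{j+1}+A_{q_1}v_j=hg_j.
\end{equation}

For $\zeta\in\Sigma$ and $q\le M_0$, the operator $R_q(\zeta)$ is uniformly bounded from $L^2$ to $\mathcal D$, and by duality from $\mathcal D^*$ to $L^2$. Thus $U_q(\zeta)$ is bounded in $H^2$ for $|\zeta|\ge1/\tau$. Multiplication by an $H^2$ function is bounded on $\mathcal D$ and on $\mathcal D^*$. Since $|e^z|=e^{-|z|/2}$ on the rays of $\mathcal C$, it follows that
\begin{equation}\label{eq:bounds}
\begin{gathered}
\norm{g_j}_{H^2}\le C^{j+1}j!,\qquad\norm{v_j}_{H^2}\le C^{j+1}j!\,\norm h_{L^2},\\
\norm{v_j}_{L^2}\le C^{j+1}j!\,\norm h_{\mathcal D^*},
\end{gathered}
\end{equation}
where $C$ depends only on $\beta,T,M_0$ and the data.

If $v_0[h]=0$, then \eqref{eq:positive} and \eqref{eq:hier} give $h=v_1/g_0\in C^1[0,1]$ and the closed system
\begin{equation}\label{eq:system}
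v_j''-q_1v_j=v_{j+1}-\frac{g_j}{g_0}\,v_1,\qquad j\ge1.
\end{equation}

\begin{lemma}\label{lem:zeros}
Suppose that $h\ne0$ and $v_0[h]=0$. For each $x_0\in[0,1]$ there is a least integer $k\ge0$ with $(v_{k+1}(x_0),v_{k+1}'(x_0))\ne(0,0)$. Moreover,
\[
h(x)\sim c\,(x-x_0)^{2k+e}\qquad\text{as }x\to x_0
\]
for some $c\ne0$, where $e=0$ if $v_{k+1}(x_0)\ne0$ and $e=1$ otherwise. In particular, $e=1$ on $\partial\Omega$.
\end{lemma}

\begin{proof}
Choose $B$ and $C$ such that $\norm{v_j}_\infty\le BC^jj!$ and $\norm{g_j/g_0}_\infty\le C^jj!$ for $j\ge1$. Suppose that the Cauchy data of $v_1,\dots,v_k$ vanish at $x_0$. We claim that
\begin{equation}\label{eq:holmgren}
|v_j(x)|\le BC^j(j+n)!\,\frac{(M_0+2C)^n|x-x_0|^{2n}}{(2n)!}
\qquad(j\ge1,\ n\ge0,\ j+n\le k+1).
\end{equation}
This is clear for $n=0$. If it holds for $n$, and $j+n\le k$, we insert the bounds for $v_j$, $v_{j+1}$ and $v_1$ into \eqref{eq:system} and integrate twice from $x_0$. This gives the bound for $n+1$, because
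\[
M_0(j+n)!+C(j+n+1)!+Cj!\,(n+1)!\le(M_0+2C)(j+n+1)!.
\]
If the Cauchy data of every $v_j$ vanished, then $n\to\infty$ in \eqref{eq:holmgren} would give $v_1=0$, and hence $h=0$. So the least index $k$ exists.

Put $y=x-x_0$. We have $v_{k+1}\sim c_{k+1}y^e$ with $c_{k+1}\ne0$. For $1\le j\le k$, \eqref{eq:system} and \eqref{eq:holmgren} give $v_j''=v_{j+1}+O(|y|^{2(k+1-j)})$. Downward induction yields $v_j\sim c_jy^{2(k+1-j)+e}$ with $c_j\ne0$. The case $j=1$ is the assertion.
\end{proof}

\subsection{Stability and contraction at every terminal time}

\begin{proof}[Proof of Theorem \ref{thm:stability}]
Part (i) follows from Lemma \ref{lem:zeros} with $h=q_2-q_1$, since the zeros of $h$ are isolated in $[0,1]$. The upper bound in (ii) follows from \eqref{eq:hier} and \eqref{eq:bounds}.

Suppose that the lower bound fails. Then there are potentials $q_{1,n},q_{2,n}\le M_0$ and functions $h_n$ vanishing on $\omega$ such that $\norm{h_n}_{\mathcal D^*}=1$ and $v_{0,n}[h_n]\to0$ in $L^2$. The additional index refers to the $n$th pair of potentials. By \eqref{eq:positive} and \eqref{eq:bounds}, the functions $\tilde h_n=v_{1,n}[h_n]/g_{0,n}$ are bounded in $L^2$, and the functions $1/g_{0,n}$ are bounded in $H^2$. By \eqref{eq:hier},
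\[
h_n-\tilde h_n=g_{0,n}^{-1}A_{q_{1,n}}v_{0,n}[h_n]\longrightarrow0\qquad\text{in }\mathcal D^*.
\]
The embedding $L^2\subset\mathcal D^*$ is compact. Along a subsequence, therefore, $h_n\to h$ in $\mathcal D^*$, where $h\in L^2$, $\norm h_{\mathcal D^*}=1$ and $h=0$ on $\omega$. The last estimate in \eqref{eq:bounds} gives $v_{0,n}[h]\to0$.

We may also assume that $q_{i,n}\to q_i$ weakly-$*$ in $L^\infty$. For fixed $\zeta$, the functions $U_{q_{2,n}}$ and $R_{q_{1,n}}(\zeta)(hU_{q_{2,n}})$ are bounded in $H^2$. Passing to the limit in their equations shows that they converge uniformly to the corresponding functions for $q_1,q_2$. Dominated convergence on $\mathcal C$ now gives $v_0[h]=0$ for the limiting pair. As $h\ne0$ vanishes on $\omega$, this contradicts Lemma \ref{lem:zeros}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:contraction}]
Choose $b<\alpha-1/p$ with $b-1/p>\max\{2,s-1/2\}$, so that $B^b_{pp}\subset C^2\cap H^s$. We verify the assumptions of Proposition \ref{prop:ZJW}. The uniform bound on $\mathcal G$ follows from \eqref{eq:bounds}. Next,
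\[
q_{\theta_1}-q_{\theta_2}=(\theta_1-\theta_2)\int_0^1\Phi'\big(\theta_2+t(\theta_1-\theta_2)\big)\,dt,
\]
and the integral has $C^2$ norm at most $C(1+\max_i\norm{\theta_i}_{C^2}^2)$. The upper bound in Theorem \ref{thm:stability}(ii), with $\omega=\Omega\setminus\supp\chi$, gives \eqref{eq:lip}.

The function $h=q_\theta-q_{\theta_0}$ is supported in $\supp\chi$. Extending it by zero, we get $\norm h_{H^{-2}(\R)}\lesssim\norm h_{\mathcal D^*}$. The chain rule gives $\norm h_{H^s(\R)}\lesssim(1+\norm\theta_{H^s})^s$. By interpolation and the lower bound in Theorem \ref{thm:stability}(ii),
\[
\norm h_{L^2}^{\frac{s+2}s}\lesssim\norm h_{H^s(\R)}^{2/s}\norm h_{H^{-2}(\R)}
\lesssim(1+\norm\theta_{B^b_{pp}})^2\norm{\mathcal G(\theta)-\mathcal G(\theta_0)}_{L^2}.
\]
In particular, \eqref{eq:stab} holds with $F(t)=t^{(s+2)/s}$ and $\nu=2+4s$.
\end{proof}

\subsection{Uniqueness beyond the logarithmic time}
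We shall close the system \eqref{eq:system} after at most $2m$ equations, up to a small error. All constants in this subsection are independent of the potentials, the data, $\beta$ and $\tau$.

\begin{lemma}\label{lem:compare}
Let $\beta\in[3/4,1]$. Let $\Psi$ be holomorphic near $\Sigma$, with $\norm{\Psi(w/\tau)}\le Be^{|w|/4}$ for $w\in\Sigma$, $|w|\ge1$. Then, with an absolute constant $C$,
\[
\norm{\I_{\beta,\tau}[\Psi]}\le CB/\tau,\qquad
\norm{\I_{\beta,\tau}[\Psi]-\I_{1,\tau}[\Psi]}\le C(1-\beta)B/\tau.
\]
\end{lemma}

\begin{proof}
Substitute $w=z^\beta$. For $2\pi\beta/3\le|\arg w|\le2\pi/3$ and $|w|\ge1$ we have $\operatorname{Re}w^{1/\beta}\le-|w|/2$. We can thus move the contour back to $\mathcal C$, and
\[
\I_{\beta,\tau}[\Psi]=\frac1{2\pi i\tau}\int_{\mathcal C}\beta^{-1}\exp(w^{1/\beta})\,\Psi(w/\tau)\,dw.
\]
On $\mathcal C$, the kernel $\beta^{-1}\exp(w^{1/\beta})$ and its derivative in $\beta$ are bounded by $C|w|^2e^{-|w|/2}$.
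\end{proof}

The eigenvalues of $A_q$ satisfy $\lambda_l\ge\pi^2l^2$. Let $\mathcal P(q)$ be the closed convex hull, for locally uniform convergence on $\Sigma$, of the products
\begin{equation}\label{eq:products}
F(\zeta)=\prod_{l\in S}(1+\zeta/\lambda_l)^{-1},\qquad S\subset\{1,2,\dots\}\text{ finite, possibly empty}.
\end{equation}
Since $|(1+z)^{-1}-1|\le2|z|$ on $\Sigma$ and $\sum_l\lambda_l^{-1}\le1/6$, we have
\begin{equation}\label{eq:Fbound}
|F(\zeta)-1|\le e^{|\zeta|/3}-1\qquad(F\in\mathcal P(q),\ \zeta\in\Sigma).
\end{equation}

\begin{lemma}\label{lem:green}
Let $G_q(\zeta;x,y)$ be the kernel of $R_q(\zeta)$. For $x,y\in\Omega$, the function $G_q(\cdot\,;x,y)/G_q(0;x,y)$ belongs to $\mathcal P(q)$. For positive data and each $x\in\Omega$, there are $c,\tilde c>0$ and $F,\tilde F\in\mathcal P(q)$ such that
\[
U_q(\zeta)(x)=cF(\zeta)+\tilde c\,\tilde F(\zeta)/\zeta.
\]
\end{lemma}

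\begin{proof}
Let $\varphi_L$ and $\varphi_R$ solve $\varphi''=(q+\zeta)\varphi$, with Cauchy data $(0,1)$ at $x=0$ and $(0,-1)$ at $x=1$ respectively. For $x\le y$,
\[
G_q(\zeta;x,y)=\varphi_L(x,\zeta)\varphi_R(y,\zeta)/\varphi_L(1,\zeta).
\]
The three factors are entire in $\zeta$ of order $1/2$ and positive at $\zeta=0$. Their zeros are simple, and are the negatives of the Dirichlet eigenvalues on $(0,x)$, $(y,1)$ and $(0,1)$. Let $\mu_1\le\mu_2\le\cdots$ be the Dirichlet eigenvalues on $(0,x)\cup(y,1)$. By the min--max principle, $\mu_l\ge\lambda_l$. Hadamard's theorem gives
\[
\frac{G_q(\zeta;x,y)}{G_q(0;x,y)}=\prod_l\frac{1+\zeta/\mu_l}{1+\zeta/\lambda_l}
=\prod_l\Big(\frac{\lambda_l}{\mu_l}+\Big(1-\frac{\lambda_l}{\mu_l}\Big)\frac1{1+\zeta/\lambda_l}\Big).
\]
Each partial product is a convex combination of the functions \eqref{eq:products}. This proves the first claim. The same argument applies to $\varphi_R(x,\zeta)/\varphi_R(0,\zeta)$ and to $\varphi_L(x,\zeta)/\varphi_L(1,\zeta)$. The second claim follows by convexity, because \eqref{eq:U} gives
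\[
U_q(\zeta)(x)=\int_0^1G_q(\zeta;x,y)\Big(u_0(y)+\frac{f(y)}\zeta\Big)dy
+\frac{a_0\varphi_R(x,\zeta)}{\zeta\varphi_R(0,\zeta)}+\frac{a_1\varphi_L(x,\zeta)}{\zeta\varphi_L(1,\zeta)}.\qedhere
\]
\end{proof}

Fix $m$ and $\Lambda$ as in Theorem \ref{thm:upper}. Call an eigenvalue \emph{slow} if it is less than $\pi^2(m+1)^2$, and \emph{fast} otherwise. Each operator $A_q$ has at most $m$ slow eigenvalues. Put
\[
Z(\zeta)=\prod_{i=1}^2\ \prod_{\lambda\text{ slow for }A_{q_i}}(\zeta+\lambda).
\]
This polynomial is monic, has degree at most $2m$, and its coefficients are bounded in terms of $m$.

\begin{lemma}\label{lem:scalar}
There are $C$ and $\tau_0$, depending only on $m$ and $\Lambda$, with the following property. Let $\tau\ge\tau_0$, $\beta\in[3/4,1)$ and $1-\beta\ge e^{-\Lambda\tau}$. Let $F_i\in\mathcal P(q_i)$, and let $\Psi$ be either $F_2$ or $F_2/\zeta$. Then
\[
|\I[\zeta^j\Psi]|\le C\,\I[\Psi]\quad(1\le j\le2m),\qquad
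|\I[\zeta ZF_1\Psi]|\le C\tau^{-1}\I[\Psi].
\]
\end{lemma}

\begin{proof}
Both inequalities pass to convex combinations in $F_1$ and in $F_2$. For large $\tau$ they also pass to limits, by \eqref{eq:Fbound} and dominated convergence. So we may assume that $F_1$ and $F_2$ are finite products \eqref{eq:products}.

Let $\Psi=F_2/\zeta$. By \eqref{eq:hankel}, \eqref{eq:Fbound} and Lemma \ref{lem:compare}, we have $\I[\Psi]=1+O(\tau^{-1})$, while both left-hand sides are $O(\tau^{-1})$. This settles that case.

Let $\Psi=F_2$, and put $\varpi(t)=\I_{1,t}[F_2]$. This function is a convolution of exponential probability densities, or zero if the product is empty. Applying Lemma \ref{lem:compare} to $F_2-1$ and to $\zeta^jF_2$, and using \eqref{eq:hankel}, we obtain for large $\tau$
\begin{equation}\label{eq:twoparts}
\I[F_2]\ge\varpi(\tau)+\frac{1-\beta}{2\tau},\qquad
|\I[\zeta^jF_2]|\le|\varpi^{(j)}(\tau)|+C\,\frac{1-\beta}{\tau^2}.
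\end{equation}

Fix $\Lambda_1\in(\Lambda,\pi^2(m+1)^2)$, and note that $e^{-\Lambda_1\tau}\le C(1-\beta)\tau^{-2}$. Let $F$ be a product of fast factors of $F_1$ and $F_2$. Then
\[
F(\zeta-\Lambda_1)=\prod_\lambda\Big(1-\frac{\Lambda_1}\lambda\Big)^{-1}\Big(1+\frac\zeta{\lambda-\Lambda_1}\Big)^{-1}
\]
is bounded on $\Sigma$ by $Ce^{C|\zeta|}$. The shift rule for the Laplace transform and Lemma \ref{lem:compare} give
\begin{equation}\label{eq:fast}
|\I_{1,t}[\zeta^jF]|\le Ce^{-\Lambda_1t}\qquad\big(0\le j\le2m+1,\ t\ge t_0(m,\Lambda)\big).
\end{equation}
The function $ZF_1F_2$ is such a product times a polynomial of degree at most $2m$ with bounded coefficients. By \eqref{eq:fast} and Lemma \ref{lem:compare}, $|\I[\zeta ZF_1F_2]|\le C(1-\beta)\tau^{-2}$. With \eqref{eq:twoparts}, this proves the second inequality.

For the first inequality it suffices, by \eqref{eq:twoparts}, to show that
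\begin{equation}\label{eq:harnack}
|\varpi^{(j)}(\tau)|\le C\varpi(\tau)+Ce^{-\Lambda_1\tau}.
\end{equation}
Write $\varpi=\varpi_s*\varpi_f$, separating the slow and the fast factors of $F_2$. If there are $i\ge1$ slow factors, then $\varpi_s$ is a positive mixture of functions $t^{i-1}e^{-\lambda t}$ with $0\le\lambda\le\pi^2(m+1)^2$. This is seen by writing the convolution as an integral over a simplex. Hence $|\varpi_s^{(j)}|\le C\varpi_s$ on $[1,\infty)$. This bound, or \eqref{eq:fast}, proves \eqref{eq:harnack} if one of the two groups of factors is empty. Otherwise take a smooth function $\vartheta$ equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$. Then
\[
\varpi^{(j)}(\tau)=\big((\vartheta\varpi_s)^{(j)}*\varpi_f\big)(\tau)+\int_0^2(1-\vartheta(t))\varpi_s(t)\,\varpi_f^{(j)}(\tau-t)\,dt.
\]
The first term is at most $C\varpi(\tau)$ in modulus, and the second is $O(e^{-\Lambda_1\tau})$ by \eqref{eq:fast}.
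\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Suppose that $h=q_2-q_1\ne0$. We have $v_0[h]=0$. By Lemma \ref{lem:zeros} and the contact assumption, the Cauchy data of $v_1,\dots,v_{2m}$ vanish at $x=0$.

Write $Z=\zeta^n+\sum_{i<n}Z_i\zeta^i$, where $n\le2m$, and put
\[
r=v_{n+1}+\sum_{i<n}Z_iv_{i+1}=\I[\zeta Z\,R_{q_1}(\zeta)(hU_{q_2})].
\]
Let $G=G_{q_1}(0;\cdot,\cdot)$. Lemmas \ref{lem:green} and \ref{lem:scalar}, together with $hg_0=v_1$, give the pointwise bounds
\begin{equation}\label{eq:pointwise}
|g_j|\le Cg_0\quad(1\le j\le2m),\qquad|r(x)|\le\frac C\tau\int_0^1G(x,y)|v_1(y)|\,dy.
\end{equation}

Write $G(x,y)=\varphi_-(x\wedge y)\varphi_+(x\vee y)$. Here $\varphi_\pm$ are positive solutions of $\varphi''=q_1\varphi$ in $\Omega$, with $\varphi_-$ increasing, $\varphi_+$ decreasing and $\varphi_-'\varphi_+-\varphi_-\varphi_+'=1$. We use the norm $\norm v_*=\int_0^1\varphi_+|v|$. Monotonicity gives $\varphi_+(x)G(x,y)\le G(x,x)\varphi_+(y)$, and the maximum principle gives $G(x,x)\le x(1-x)\le1$. Hence \eqref{eq:pointwise} implies
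\begin{equation}\label{eq:small}
\norm r_*\le C\tau^{-1}\norm{v_1}_*.
\end{equation}

We claim that $\norm{v_1}_*\le C\norm r_*$. If $n=0$, then $v_1=r$, so let $n\ge1$. The solution of $v''-q_1v=z$ with zero Cauchy data at $0$ is
\[
v(x)=\int_0^x\big(\varphi_-(x)\varphi_+(y)-\varphi_+(x)\varphi_-(y)\big)z(y)\,dy.
\]
The kernel lies between $0$ and $\varphi_-(x)\varphi_+(y)$, so $\varphi_+(x)|v(x)|\le\int_0^x\varphi_+|z|$. We apply this to the first $n$ equations in \eqref{eq:system}. By \eqref{eq:pointwise} and the definition of $r$, their right-hand sides are bounded by $C\sum_{j\le n}|v_j|+|r|$. Therefore $a(x)=\int_0^x\varphi_+\sum_{j\le n}|v_j|$ satisfies
\[
a'\le C(a+\norm r_*),\qquad a(0)=0.
\]
Gronwall's inequality proves the claim. For $\tau_0$ large enough, the claim and \eqref{eq:small} force $v_1=0$. Then $h=0$, a contradiction.
\end{proof}

\subsection{The critical time and the lower bound}
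Theorem \ref{thm:example} is proved in Section \ref{sec:example}. We deduce its two consequences here.

\begin{proof}[Proof of Theorem \ref{thm:critical}]
Put $m=\lfloor\alpha/4\rfloor$. By Taylor's formula, the difference of two elements of $\mathcal F^\alpha_{p,M_0}$ is $o(x^{\alpha-1})$ at $0$. Also $m+1\ge(\alpha+1)/4$. Theorem \ref{thm:upper} thus gives $T_\alpha(\beta)^\beta\le\Lambda^{-1}\log\frac1{1-\beta}$ for every $\Lambda<\pi^2(\alpha+1)^2/16$ and all $\beta$ close enough to $1$.

Put $k=\lfloor\alpha/2\rfloor$. Then $2k\ge\alpha-1$ and $4k+9\le2\alpha+9$. The potentials of Theorem \ref{thm:example} belong to $\mathcal F^\alpha_{p,M_0}$ for large $M_0$. Hence $T_\alpha(\beta)^\beta\ge\Lambda^{-1}\log\frac1{1-\beta}$ for every $\Lambda>\pi^2(2\alpha+9)^2$ and all $\beta$ close enough to $1$, and $T_\alpha(1)=\infty$. Finally, $(c\log\frac1{1-\beta})^{1/\beta}\sim c\log\frac1{1-\beta}$ as $\beta\uparrow1$, for each $c>0$.
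\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Take the same example. The observations have the same law under $q_1$ and $q_2$. The triangle inequality gives the claim with $c=\frac12\norm{q_1-q_2}_{L^2}$.
\end{proof}

\section{Proof of the non-uniqueness theorem}\label{sec:example}

The construction has three stages. We first find a finite chain and a perturbation of its growth rates whose effect at time $1$ has the opposite sign at every perturbed site, and vanishes to order $k$ at both ends. We then realise the chain by a multiple-well potential. Finally we add a positive stationary state, whose response to the perturbation has the usual sign and cancels that effect exactly.

\subsection{A finite chain}
For an $n\times n$ matrix $B$ and vectors $w,c\in\R^n$, let $W$ and $Y=Y(\cdot\,;c)$ solve
\[
W'=BW,\quad W(0)=w,\qquad Y'=BY+cW,\quad Y(0)=0.
\]
Products of vectors are taken componentwise. Define linear maps by
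\[
\bK c=Y(1;c)\in\R^n,\qquad
\ell c=\big(Y_1^{(j)}(1;c),\,Y_n^{(j)}(1;c)\big)_{0\le j<k}\in\R^{2k}.
\]

\begin{lemma}\label{lem:chain}
For every $k\ge0$ there exist $n\le4k+9$, a tridiagonal matrix $B$ with all $B_{i,i+1},B_{i+1,i}>0$, and vectors $w\in[0,\infty)^n$, $c^*\ne0$ and $\gamma^*\in(0,\infty)^n$ such that the map
\begin{equation}\label{eq:finite}
(c,\gamma)\longmapsto(\gamma c+\bK c,\ \ell c)
\end{equation}
vanishes at $(c^*,\gamma^*)$ and has surjective derivative there.
\end{lemma}

\begin{proof}
For $J\subset\{1,\dots,n\}$, regard $\R^J$ as a subspace of $\R^n$. Say that a pair of linear maps $(\bK,\ell)$ is \emph{reversing on $J$} if $\ell(\R^J)=\R^{2k}$ and some $c\in\R^J$ satisfies
\[
\ell c=0,\qquad c_i(\bK c)_i<0\quad\text{for all }i\in J.
\]
This property is stable under small perturbations of the pair, because $\ell$ is surjective. It is also unchanged by a positive rescaling of the coordinates of $c$.

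\emph{Step 1: three sites.} Start with two sites, $w=(1,0)^\top$ and $B^0=\mu zz^\top$, where $z=(1/2,\sqrt3/2)^\top$. Then $e^{tB^0}=I+(e^{\mu t}-1)zz^\top$. The corresponding matrix $\bK^0$ satisfies
\[
e^{-\mu}\bK^0_{1j}=e^{-\mu}\int_0^1(e^{(1-t)B^0})_{1j}(e^{tB^0})_{j1}\,dt\longrightarrow z_1^2z_j^2\qquad(\mu\to\infty).
\]
Fix $\mu>0$ such that $\bK^0_{12}>2\bK^0_{11}$.

Add a third site with $w_3=0$, $B_{33}=b$ and $B_{23}=B_{32}=\epsilon>0$, where $\epsilon^2=\varkappa b^4e^{-b}/B^0_{12}$ and $\varkappa>0$. We let $b\to\infty$. Put $r=(\zeta-B)^{-1}$ and $r^0=(\zeta-B^0)^{-1}$. Then $\bK_{ij}=\frac1{2\pi i}\oint e^\zeta r_{ij}r_{j1}\,d\zeta$, where the contour consists of a fixed circle around the spectrum of $B^0$ and the circle $|\zeta-b|=1$. On both circles the Schur complement formula gives
\[
r_{ij}=r^0_{ij}+\frac{\epsilon^2}{\zeta-b}\,r^0_{i2}r^0_{2j}+O(\epsilon^4),\qquad i,j\le2.
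\]
Since $\epsilon^4e^b\to0$, we find
\[
\bK_{ij}=\bK^0_{ij}+\epsilon^2e^b\big(r^0_{i2}r^0_{2j}r^0_{j1}+r^0_{ij}r^0_{j2}r^0_{21}\big)(b)+o(1).
\]
Now $r^0_{ii}(b)\sim b^{-1}$ and $r^0_{12}(b)=r^0_{21}(b)\sim B^0_{12}b^{-2}$. Therefore
\[
(\bK_{ij})_{i,j\le2}\longrightarrow\bK^0+\varkappa\begin{pmatrix}0&0\\1&2\end{pmatrix}.
\]
The limit has determinant $\det\bK^0+\varkappa(2\bK^0_{11}-\bK^0_{12})$. Fix $\varkappa$, and then $b$, so large that the block $(\bK_{ij})_{i,j\le2}$ has negative determinant.

This block has a negative eigenvalue. Its entries are positive, so both entries of the eigenvector are nonzero. We obtain $c=(c_1,c_2,0)$ with $c_i(\bK c)_i<0$ for $i=1,2$. As $\bK_{31}>0$, a small change of $c_1$ ensures that $(\bK c)_3\ne0$ as well. If $k=0$, the pair is now reversing on $\{1,2\}$ and we go to Step 4.

\emph{Step 2: cancelling the signal at the ends.} Let $k\ge1$. At each end of the three-site core we attach $2k+3$ sites, coupled only in the outward direction. The core is then unaffected and the two ends can be treated separately. In this step and the next we number the sites of one attachment $1,\dots,2k+3$ outwards, and give the index $0$ to the adjacent core site. The equations are
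\[
W_i'=b_iW_i+W_{i-1},\qquad Y_i'=b_iY_i+Y_{i-1}+c_iW_i.
\]
By Step 1, $Y_0$ is a nonzero exponential polynomial. We take $c_1=0$, and $b_i=c_i=0$ for $i\ge k+4$. The $k$ components of $\ell$ at this end are then $Y_i(1)$, $k+4\le i\le2k+3$.

For the moment we replace the sources $c_iW_i$ by $\tilde c_2e^{b_2t}$ at site $2$ and by $\tilde c_i\omega_i(t)$ at the sites $3\le i\le k+3$, where $\omega_i$ has Laplace transform $\prod_{l=3}^i(\zeta-b_l)^{-1}$. Let $\Xi_i(t;\eta)$ be the response at site $i$ to the sources $\eta_l\omega_l$, $3\le l\le k+3$, alone. At the last site, its Laplace transform is
\begin{equation}\label{eq:symmetric}
\zeta^{-k}\prod_{l=3}^{k+3}(\zeta-b_l)^{-1}\sum_{i=3}^{k+3}\frac{\eta_i}{\zeta-b_i}.
\end{equation}

Consider the $k\times(k+1)$ matrix of the map $\eta\mapsto(\Xi_{2k+3}^{(j)}(1;\eta))_{0\le j<k}$. Divide any of its $k\times k$ minors by the Vandermonde determinant of the $k$ corresponding rates. Taking divided differences of the columns in \eqref{eq:symmetric}, we see that as $b_3,\dots,b_{k+3}\to0$ the quotient tends to the Wronskian at $t=1$ of
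\[
t^{2k+1}/(2k+1)!,\ \dots,\ t^{3k}/(3k)!,
\]
which is nonzero. Fix small distinct rates for which all these minors are nonzero. The map is then surjective, and its kernel contains a vector $\eta$ with no zero entry. Expression \eqref{eq:symmetric} is invariant under permutations of the pairs $(b_i,\eta_i)$. So we may assume that, for some $2\le r\le k+3$,
\[
\eta_i<0\quad(3\le i\le r),\qquad\eta_i>0\quad(r<i\le k+3).
\]

Take $b_1=M^2$ and $b_2=M$, with $M$ large. The Laplace transform $\hat Y_0$ is a nonzero rational function. Hence $\varrho=\hat Y_0(M^2)e^{M^2}$ satisfies $|\varrho|\ge e^{M^2/2}$, and $Y_1(t)=\varrho e^{M^2(t-1)}+O(1)$ on $[0,1]$. Choose
\[
\tilde c_2=-\varrho M^{-r-1/2}e^{-M},\qquad\tilde c_i=\varrho M^{-r-k-2}\eta_i\quad(3\le i\le k+3).
\]
The source at site $2$ contributes $-\varrho M^{-r-1/2}te^{M(t-1)}$ to $Y_2$. Passage through each further site multiplies the value of this contribution at $t=1$ by $(1+o(1))M^{-1}$. For the contribution of $Y_1$ the factor is $(1+o(1))M^{-2}$ at each site, including site $2$. Thus, for $2\le i\le2k+3$,
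\[
\frac{Y_i(1)}\varrho=(1+o(1))M^{2-2i}-(1+o(1))M^{3/2-r-i}+M^{-r-k-2}\,\Xi_i(1;\eta).
\]
The first term dominates for $i\le r$, and the second dominates for $r<i\le k+3$. Hence $\tilde c_iY_i(1)<0$ for $2\le i\le k+3$. For $i\ge k+4$, the third term vanishes, and the first two are $o(M^{-r-k-2})$ and do not depend on $\eta$. By surjectivity, a change of size $o(1)$ in $\eta$ makes $Y_i(1)=0$ for all $i\ge k+4$. It preserves the signs just found. Fix such an $M$.

\emph{Step 3: realising the sources.} On each attachment take $w_2=R$, $w_3=R^2$ and $w_i=0$ otherwise. As $R\to\infty$, we have $W_2/R\to e^{b_2t}$ and $W_i/R^2\to\omega_i$ for $3\le i\le k+3$, uniformly on $[0,1]$. Put $c_2=\tilde c_2/R$ and $c_i=\tilde c_i/R^2$. Let $J$ consist of the first two core sites and the sites $2,\dots,k+3$ of both attachments. After this rescaling, the restriction of $(\bK,\ell)$ to $\R^J$ converges to the pair of Step 2, which is reversing. Hence $(\bK,\ell)$ is reversing on $J$ for large $R$. It remains so when the inward couplings, which were zero, are made slightly positive. The chain has $n=4k+9$ sites.

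\emph{Step 4: the vector $\gamma^*$.} For small $\delta>0$, extend each $c\in\R^J$ to $c^\delta\in\R^n$ by solving $c^\delta_i=-\delta(\bK c^\delta)_i$ for $i\notin J$. The pair $c\mapsto(\bK c^\delta,\ell c^\delta)$ is still reversing on $J$. Let $c^*$ be the extension of a vector that witnesses this. Put $\gamma_i^*=-(\bK c^*)_i/c_i^*$ for $i\in J$, and $\gamma_i^*=1/\delta$ otherwise. Then $\gamma^*\in(0,\infty)^n$, and \eqref{eq:finite} vanishes at $(c^*,\gamma^*)$.

It remains to solve $\gamma^*\dot c+c^*\dot\gamma+\bK\dot c=y$ and $\ell\dot c=y'$ for given $y,y'$. Take $\dot\gamma_i=0$ for $i\notin J$. The equations with $i\notin J$ express $\dot c$ as $(\dot c|_J)^\delta$ plus a vector depending only on $y$. Choose $\dot c|_J$ so that $\ell\dot c=y'$. The equations with $i\in J$ then determine $\dot\gamma_i$, since $c_i^*\ne0$.
\end{proof}

\subsection{From the chain to a multiple-well potential}\label{sec:wells}
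Fix the objects of Lemma \ref{lem:chain}, and numbers
\[
\pi^2n^2<\lambda_0<\lambda<\Lambda.
\]
Choose $\mu_i,d_i>0$ with $\mu_iB_{i,i+1}=\mu_{i+1}B_{i+1,i}=1/d_i$ for $1\le i<n$, and choose $d_0,d_n>0$. Multiplying all $\mu_i$ by a large constant and taking $d_0,d_n$ small, we can arrange that $(1-\sum_{i=0}^nd_i)/n>\pi/\sqrt{\lambda_0}$. With the convention $y_0=y_{n+1}=0$, set
\[
(\Delta y)_i=\frac1{\mu_i}\Big(\frac{y_i-y_{i-1}}{d_{i-1}}+\frac{y_i-y_{i+1}}{d_i}\Big).
\]
Then $B=-\Delta-\diag(V_1,\dots,V_n)$ for some numbers $V_i$. Replacing $B$ by $B-sI$ multiplies $Y(t)$ by $e^{-st}$. This preserves the conclusion of Lemma \ref{lem:chain}, with $e^{-s}\gamma^*$ in place of $\gamma^*$. So we may assume that $V_i\ge0$, and the spectrum of $B$ is then negative.

Let $I_1,\dots,I_n\subset\Omega$ be consecutive open intervals of equal length, whose complementary gaps have lengths $d_0,\dots,d_n$. There is $\rho\in C_c^\infty(\Omega)$ with
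\[
\rho\ge0,\qquad\{\rho>0\}=\bigcup_iI_i,\qquad\int_{I_i}\rho^2=\mu_i,\qquad\rho''\ge-\lambda_0\rho.
\]
Indeed, one positive arch of $\cos(\sqrt{\lambda_0}\,x)$, extended by zero, satisfies the last inequality in the sense of distributions and is shorter than $I_i$. It suffices to mollify it, translate it and multiply it by a constant. Fix also nonnegative functions $e_i\in C_c^\infty(\Omega)$ with disjoint supports and $e_i=1$ on $I_i$. Write $\iota y=\sum_iy_ie_i$ and $V=\sum_iV_ie_i$.

For large $\tau$, take a smooth function $0\le\vartheta\le1$ that equals $1$ near $\partial\Omega$ and $0$ on $[1/\tau,1-1/\tau]$. Let $a$ solve $a''=-(\lambda-1)\vartheta a$, with $a=1$ on that interval. Then $a\to1$ uniformly as $\tau\to\infty$. Define
\begin{equation}\label{eq:q2}
\psi=\rho+\tau^{-1/2}a,\qquad q_2=\lambda+\frac{\psi''}\psi+\frac V\tau.
\end{equation}
The function $q_2$ is smooth, equals $1$ near $\partial\Omega$, and is at least $\min\{1,\lambda-\lambda_0\}$. With $\sigma=\lambda\tau$, we have the identity of differential expressions
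\begin{equation}\label{eq:conj}
\psi^{-1}\tau(-\partial_{xx}+q_2)\psi=H+\sigma,\qquad Hy=-\tau\psi^{-2}(\psi^2y')'+Vy.
\end{equation}

We work in $X=C[0,1]$. Let $\mathsf R(\zeta)=(\zeta+H)^{-1}$ with Dirichlet conditions, and let $\mathsf Fy$ be the pair of values of $\tau\psi^2y'$ at $0$ and $1$. Define $\mathsf M:X\to\R^n$ by $(\mathsf My)_i=\mu_i^{-1}\int_{I_i}y\rho^2$. For $y\in\R^n$, let $\mathsf Ey\in X$ equal $y_i$ on $I_i$, vanish on $\partial\Omega$ and be affine on each gap. Put $\mathsf F_\infty y=(y_1/d_0,-y_n/d_n)$. All these maps are extended complex linearly when needed.

\begin{lemma}\label{lem:resolvent}
Let $\mathsf G=(H-V)^{-1}$ with Dirichlet conditions. As $\tau\to\infty$, in operator norm on $X$ and for each $\zeta\in\Sigma$,
\[
\mathsf G\to\mathsf E\Delta^{-1}\mathsf M,\qquad
\mathsf R(\zeta)\to\mathsf E(\zeta-B)^{-1}\mathsf M,\qquad
\mathsf F\mathsf R(\zeta)\to\mathsf F_\infty(\zeta-B)^{-1}\mathsf M.
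\]
Moreover, $\mathsf R(\zeta)$ and $\mathsf F\mathsf R(\zeta)$ are bounded uniformly in large $\tau$ and in $\zeta\in\Sigma$ with $|\zeta|\ge1$.
\end{lemma}

\begin{proof}
Put $\xi(x)=\int_0^x(\tau\psi^2)^{-1}$. Then
\begin{gather*}
\mathsf Gy(x)=\int_0^1\frac{\xi(x\wedge x')\,(\xi(1)-\xi(x\vee x'))}{\xi(1)}\,y(x')\psi(x')^2\,dx',\\
\mathsf F\mathsf Gy=\Big(\int_0^1\Big(1-\frac\xi{\xi(1)}\Big)y\psi^2,\ -\int_0^1\frac\xi{\xi(1)}\,y\psi^2\Big).
\end{gather*}
We have $\psi\to\rho$ uniformly. Also $\tau\psi^2=(\sqrt\tau\rho+a)^2$, so by dominated convergence $\xi(x)$ tends uniformly to the length of $[0,x]\cap\{\rho=0\}$. Thus the kernels converge uniformly. The limit of $\mathsf Gy$ is constant on each $I_i$ and affine on each gap, and its slope drops by $\mu_i(\mathsf My)_i$ from the gap before $I_i$ to the gap after it. This identifies the limits of $\mathsf G$ and $\mathsf F\mathsf G$ as $\mathsf E\Delta^{-1}\mathsf M$ and $\mathsf F_\infty\Delta^{-1}\mathsf M$.

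Next we use the identity
\begin{equation}\label{eq:resid}
\mathsf R(\zeta)=\mathsf G\big(I-(\zeta+V)\mathsf R(\zeta)\big).
\end{equation}
The operator $H$ is self-adjoint and nonnegative in $L^2(\psi^2dx)$, so $(\zeta+V)\mathsf R(\zeta)$ is uniformly bounded there for $\zeta\in\Sigma$, $|\zeta|\ge1$. By the kernel formulas, $\mathsf G$ and $\mathsf F\mathsf G$ are uniformly bounded from $L^2(\psi^2dx)$ to $X$ and to $\mathbb C^2$. This proves the uniform bounds.

The operator $I+\mathsf E\Delta^{-1}\mathsf M(\zeta+V)$ is a finite-rank perturbation of the identity. An element of its kernel has the form $\mathsf Ey$ with $(\zeta-B)y=0$, so the operator is invertible. We can therefore pass to the limit in \eqref{eq:resid}. Since $\mathsf M\mathsf E=I$ and $\mathsf MV=\diag(V_i)\mathsf M$, the limits are as stated.
\end{proof}

\subsection{Construction of the data and the second potential}

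\begin{proof}[Proof of Theorem \ref{thm:example}]
Let $\tau=T^\beta$, so that $1-\beta\le e^{-\Lambda\tau}$. All limits as $\tau\to\infty$ below are uniform over such $\beta$, and we may assume that $\beta\ge3/4$. In this proof we write $\I=\I_{\beta,1}$. We use $q_2$ from \eqref{eq:q2} and look for $q_1=q_2-h/\tau$, with $h\in X$ small and real.

\emph{Step 1: the equations.} Put
\[
\mathsf R_h(\zeta)=(\zeta+\sigma+H-h)^{-1},\qquad
\mathsf W(\zeta)=\sigma^{-1}e^\sigma\mathsf R_0(\zeta)\iota w,\qquad\bar w=\I[\mathsf W].
\]
For $0\le j\le k$, define functions $\mathsf P_j(h)\in X$ and operators $\mathsf Q_j(h)$ on $X$ by
\[
\mathsf P_j(h)=\I[\zeta(\zeta+\sigma)^j\mathsf R_h(h\mathsf W)],\qquad
\mathsf Q_j(h)=\I[(\zeta+\sigma)^j\mathsf R_h].
\]
They are real by the symmetry of the contour. By Lemma \ref{lem:resolvent} and a Neumann series, they and their images under $\mathsf F$ are analytic in $h$ near $0$. Step 2 will show that $\norm{\mathsf Q_0(0)}<1$ for large $\tau$. We can then define, for small $h$,
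\begin{align*}
\mathsf S(h)&=(I-\mathsf Q_0(h))^{-1}\big(\mathsf P_0(h)-\mathsf Q_0(h)(h\bar w)\big),\\
y_j(h)&=\mathsf P_j(h)+\mathsf Q_j(h)\big(\mathsf S(h)-h\bar w\big),\qquad
\mathsf L(h)=(\mathsf Fy_j(h))_{0\le j<k}.
\end{align*}
Note that $y_0=\mathsf S$, and that $\mathsf S$ and $\mathsf L$ vanish at $h=0$. For $\gamma\in\R^n$, let
\[
\phi_\gamma=1+\mathsf G\iota\Delta(\gamma-\mathbf 1),\qquad\phi_\gamma^\infty=1+\mathsf E(\gamma-\mathbf 1),
\]
where $\mathbf 1=(1,\dots,1)$. The function $\phi_\gamma$ is smooth. As $\tau\to\infty$, we have $\phi_\gamma\to\phi^\infty_\gamma$ and $H\phi_\gamma=O(1)$ in $X$, uniformly for bounded $\gamma$. The function $\phi^\infty_{\gamma^*}$ is strictly positive. We shall solve
\begin{equation}\label{eq:target}
h\phi_\gamma=\mathsf S(h),\qquad\mathsf L(h)=0
\end{equation}
with $h\ne0$ small and $\gamma$ close to $\gamma^*$.

\emph{Step 2: the limit of the linearisation.} First let $\beta=1$. Shifting the variable of integration by $\sigma$ gives
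\begin{gather*}
\mathsf P_j'(0)h=\I_{1,1}\big[(\zeta/\sigma-1)\zeta^j\,\mathsf R(h\,\mathsf R\iota w)\big],\qquad
\mathsf Q_j(0)=e^{-\sigma}\I_{1,1}[\zeta^j\mathsf R],\\
\bar w=\sigma^{-1}\I_{1,1}[\mathsf R\iota w],\qquad
(H+\sigma)\bar w=\I_{1,1}[(1-\zeta/\sigma)\mathsf R\iota w].
\end{gather*}
The last formula uses $(H+\sigma)\mathsf W=\sigma^{-1}e^\sigma\iota w-\zeta\mathsf W$. By Lemmas \ref{lem:compare} and \ref{lem:resolvent}, passing from $\beta=1$ to the given $\beta$ changes each of these four quantities, as well as $\mathsf F\mathsf P_j'(0)$ and $\mathsf F\mathsf Q_j(0)$, by at most
\[
C(1-\beta)\sigma^ke^\sigma\le C\sigma^ke^{-(\Lambda-\lambda)\tau}\longrightarrow0.
\]
We have $\mathsf M(h\,\mathsf Ey)=(\mathsf Mh)y$. Also $Y(\cdot\,;c)$ has Laplace transform $(\zeta-B)^{-1}\big(c\,(\zeta-B)^{-1}w\big)$. Lemma \ref{lem:resolvent} and dominated convergence therefore give
\[
\mathsf P_j'(0)h\to-\mathsf EY^{(j)}(1;\mathsf Mh),\qquad
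\mathsf F\mathsf P_j'(0)h\to-\mathsf F_\infty Y^{(j)}(1;\mathsf Mh),
\]
uniformly for $\norm h_\infty\le1$, while $\mathsf Q_j(0)$ and $\mathsf F\mathsf Q_j(0)$ tend to zero in norm. Consequently
\begin{equation}\label{eq:limits}
\mathsf S'(0)\to-\mathsf E\bK\mathsf M,\quad
\mathsf L'(0)\to D\ell\mathsf M,\quad
\norm{\bar w}_\infty\to0,\quad\norm{(H+\sigma)\bar w}_\infty=O(1),
\end{equation}
where $D$ is a fixed invertible diagonal matrix.

\emph{Step 3: solving the equations.} Consider the map
\[
\mathcal N_\infty(h,\gamma)=\big(h\phi_\gamma^\infty+\mathsf E\bK\mathsf Mh,\ D\ell\mathsf Mh\big)
\]
from $X\times\R^n$ to $X\times\R^{2k}$. Put $h^*=-\mathsf E\bK c^*/\phi^\infty_{\gamma^*}$. By Lemma \ref{lem:chain}, $\mathsf Mh^*=c^*\ne0$, and so $\mathcal N_\infty(h^*,\gamma^*)=0$.

The derivative of $\mathcal N_\infty$ at this point has a bounded right inverse. Indeed, given $(y,y')$, Lemma \ref{lem:chain} lets us choose $(\dot c,\dot\gamma)$, linearly in $(y,y')$, with
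\[
\gamma^*\dot c+c^*\dot\gamma+\bK\dot c=\mathsf My,\qquad D\ell\dot c=y'.
\]
The function $\dot h=(y-h^*\mathsf E\dot\gamma-\mathsf E\bK\dot c)/\phi^\infty_{\gamma^*}$ satisfies $\mathsf M\dot h=\dot c$, so the derivative maps $(\dot h,\dot\gamma)$ to $(y,y')$.

Fix a small ball around $(h^*,\gamma^*)$ on which $h\ne0$ and $\phi_\gamma^\infty$ has a uniform positive lower bound. By the contraction principle, every map that is close enough to $\mathcal N_\infty$ in $C^1$ on this ball has a zero in it. By \eqref{eq:limits}, this applies to
\[
(h,\gamma)\longmapsto\big(h\phi_\gamma-\delta^{-1}\mathsf S(\delta h),\ \delta^{-1}\mathsf L(\delta h)\big)
\]
for all $\tau\ge\tau_1(k,\Lambda)$ and all $\delta>0$ that are small enough, depending on $\tau$ and $\beta$. Renaming $\delta h$ as $h$, we obtain a solution of \eqref{eq:target} with $h\ne0$. We take $\delta$ so small that $q_1=q_2-h/\tau$ is strictly positive.

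\emph{Step 4: the data.} Define
\[
\bar u=\psi(\phi_\gamma-\bar w),\qquad u_0=\bar u+\sigma^{-1}e^\sigma\psi\,\iota w,\qquad f=-\bar u''+q_2\bar u,
\]
and put $a_0=\bar u(0)$ and $a_1=\bar u(1)$. By \eqref{eq:conj} and \eqref{eq:limits},
\[
\bar u=\psi\,(\phi_\gamma^\infty+o(1)),\qquad
f=\tau^{-1}\psi\,(H+\sigma)(\phi_\gamma-\bar w)=\psi\,(\lambda\phi_\gamma^\infty+o(1)),
\]
uniformly on $[0,1]$. After increasing $\tau_1$, the data are therefore positive. They are compatible, because $\iota w$ has compact support in $\Omega$.

The continuous functions $\mathsf W_j=\I[\zeta^j\mathsf W]$ satisfy $(H+\sigma)\mathsf W_j=C_j\,\iota w-\mathsf W_{j+1}$ with constants $C_j$. If all of them belong to $C^r[0,1]$, then all belong to $C^{r+2}[0,1]$. Hence they are smooth, and so are $\bar w=\mathsf W_0$, $u_0$ and $f$.

\emph{Step 5: equality of the terminal states and contact.} Let $g_j$ and $v_j=v_j[h/\tau]$ be the functions of Section \ref{sec:proofs} for these data and potentials. We have $\bar u_{q_2}=\bar u$. Rescaling $\zeta$ by $\tau$ and using \eqref{eq:conj}, we obtain
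\begin{align*}
\tau^jg_j&=\psi\,\I\big[\zeta^j\big((\phi_\gamma-\bar w)/\zeta+\mathsf W\big)\big],\\
\tau^jv_j&=\psi\,\I\big[\zeta^j\mathsf R_h\big(h(\phi_\gamma-\bar w)/\zeta+h\mathsf W\big)\big].
\end{align*}
In particular, every $g_j$ is smooth and $g_0=\psi\phi_\gamma$. The first equation in \eqref{eq:target} gives $h(\phi_\gamma-\bar w)=\mathsf S(h)-h\bar w$. Hence
\begin{equation}\label{eq:triangular}
\psi\,y_j(h)=\sum_{i=0}^j\binom ji\sigma^{j-i}\tau^{i+1}v_{i+1},\qquad0\le j\le k.
\end{equation}
For $j=0$ this reads $\tau v_1=\psi\mathsf S(h)=hg_0$. By \eqref{eq:hier}, $A_{q_1}v_0=0$. Thus $v_0=0$, which is (iii).

Since $q_1=q_2-v_1/g_0$, the system \eqref{eq:system} and the bootstrap used in Step 4 show that all $v_j$ are smooth. So $q_1$ is smooth, and (i) holds.

Finally, every $v_j$ vanishes on $\partial\Omega$. The equation $\mathsf L(h)=0$ and the triangular relations \eqref{eq:triangular} therefore give $v_1'=\dots=v_k'=0$ on $\partial\Omega$. By Lemma \ref{lem:zeros}, $q_1-q_2$ vanishes to order at least $2k+1$ at both endpoints. This proves (ii).
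\end{proof}

\end{document}
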